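# The Price of Anonymity in Distributed Quickest Change Detection with 1-Bit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heterogeneous distributed quickest change detection (HetDQCD) problem with *anonymous 1-bit feedback* is considered, in which a fusion center learns only how many of $N$ sensors send a one in each time slot. We determine the worst-case price of this anonymity up to universal constants, with no restriction on the local rules or the fusion rule. Let $\Lambda=\log N/\log\log N$, and let $T\ge1$ be the first order delay of the centralized CUSUM test. Under a mild regularity condition, the largest gap between the optimal anonymous and non-anonymous delays is shown to be of order $\min\{\Lambda,\sqrt{\Lambda T}\}$. Hence anonymity is uniformly free to first order exactly when $T/\Lambda\to\infty$. Without any regularity condition, the largest ratio of the two delays is of order $\sqrt\Lambda$. The upper bounds are attained by assigning weights to time slots instead of sensors. The lower bound rests on an entropy inequality, by which $n$ counts carry the evidence of only $O(n)$ well-separated types of sensors.

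## I. Introduction

Quickest change detection (QCD) asks how soon a change in distribution can be declared when false alarms must be rare. The classical answer is Page's cumulative sum (CUSUM) test [1]. Lorden [2] introduced a worst-case criterion under which this test is asymptotically optimal, and Moustakides [3] showed that it is exactly optimal.

In a sensor network, the observations reach the decision maker through band-limited links. Mei [4] showed that a consensus of local CUSUM tests is first order optimal with one bit per sensor and slot. Its excess delay is $O(\sqrt{\log\gamma})$, where $\gamma$ is the false alarm constraint. Banerjee and Fellouris [5] analyzed the second order terms of one-shot and voting rules. Fellouris and Moustakides [6] obtained a bounded excess delay with labelled messages, whose alphabet in discrete time grows with $\gamma$.

A further difficulty appears when the sensors differ in quality and their reports carry no labels. For unlabelled observations, Chen and Wang [7] found the error exponent of fixed-sample testing, and Sun *et al.* [8] proved that the mixture CUSUM is optimal for QCD. Li and Huang [9] combined anonymity with the 1-bit constraint. They analyzed the anonymous $M$-th alarm and $M$ voting rules, and their simulations of a weighted voting rule suggested a price of anonymity. In [10] they studied general memoryless fusion of local CUSUM decisions and asked for a measure of heterogeneity that governs this price. Both papers compare particular rules in a fixed network. To our knowledge, no lower bound has separated *all* anonymous 1-bit schemes from the non-anonymous ones.

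This leaves two questions: *1) How close can anonymous 1-bit feedback come to the centralized optimum in an arbitrary network? 2) How much delay does anonymity force on every scheme?* We answer both, in the worst case and up to universal constants.

For the first question, we construct an anonymous rule whose excess delay is $O(\log N/\log\log N)$ in every regular network and for every $\gamma$. A second rule covers short delays and arbitrary distributions. For the second question, we construct a network in which no anonymous scheme does better. Its observations are binary, so the bandwidth constraint alone costs nothing and the entire loss is due to anonymity. Under a fourth moment condition, the same law holds with $N$ replaced by the ratio of the largest to the smallest Kullback–Leibler divergence (KLD), whenever that ratio is below $N$. This supplies a heterogeneity measure of the kind sought in [10].

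Several ingredients come from earlier work. Our code adapts Håstad's Fourier construction of threshold gates with large weights [11], see also [12]. Theorem 1 uses Lai's window argument [13], together with the selection of likelihood ratio scales and the skewed Hellinger divergence of Pensia, Jog and Loh [14], [15]. The converse bounds a conditional score by mutual information as in [16], uses entropy increments of sums as in [17], and averages over change times as in [18]. Hiding one message among others is familiar from shuffle-model privacy [19]. The main new step is Lemma 2.

Section II describes the model, and Section III presents the proposed rule. Section IV states and discusses the bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. Background

### A. Problem formulation

We use the network model of [9]. There are $N$ sensors of $L$ types, with $N_l$ sensors of type $l$. A sensor $i$ of type $l$ observes $X_t^i$ with density $f_l$ for $t\le\nu$ and $g_l$ for $t>\nu$. All observations are independent. The KLDs $\mathcal I_l=\mathrm{KL}(g_l\|f_l)$ satisfy $0<\mathcal I_1\le\dots\le\mathcal I_L<\infty$.

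Let $\mathcal F_t$ be generated by all observations up to time $t$. Let $P_\nu$ be the law with change time $\nu$, where $\nu=\infty$ means no change. The average run length and worst-case expected detection delay of a stopping time $\rho\ge1$ are

$$\mathrm{ARL}(\rho)=E_\infty[\rho],\qquad \mathrm{EDD}(\rho)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_\nu[(\rho-\nu)^+\mid\mathcal F_\nu].$$

The constraint is $\mathrm{ARL}(\rho)\ge\gamma$, where $\gamma>1$.

Let $Z_t^i=\log(g_l/f_l)(X_t^i)$ be the local log-likelihood ratio (LLR). Put $Z_t=\sum_iZ_t^i$ and $S_t=Z_1+\dots+Z_t$, and define

$$\mathcal I=\sum_lN_l\mathcal I_l,\qquad V=E_0[(Z_1-\mathcal I)^2],\qquad T=\frac{\log\gamma}{\mathcal I}.$$

We call the network *regular* if $\mathcal I\ge1$ and $V\le2\mathcal I^2$. Individual sensors of a regular network may be arbitrarily weak. For instance, every Gaussian mean-shift network with $\mathcal I\ge1$ is regular, since then $V=2\mathcal I$.

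Logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line. Let $\Lambda(x)=\log x/\log\log x$ for $x\ge16$ and $\Lambda(x)=\Lambda(16)$ otherwise, and write $\Lambda=\Lambda(N)$. The function $\Lambda(x)$ is nondecreasing, and

$$\tfrac12\log x\le\Lambda(x)\log\Lambda(x)\le\log x\qquad(x\ge16).\tag{1}$$

### B. Local rules

In slot $t$, sensor $i$ sends one bit, which may be any function of $t$ and $X_1^i,\dots,X_t^i$. Different sensors may use different functions. The sensors receive no messages.

### C. Anonymous and non-anonymous fusion rules

We compare three optimal delays, each the infimum of $\mathrm{EDD}(\rho)$ subject to $\mathrm{ARL}(\rho)\ge\gamma$.

- **Centralized, $D_{\rm c}$:** the fusion center sees all observations.
- **Non-anonymous, $D_{\rm n}$:** it sees every bit and its sender.
- **Anonymous, $D_{\rm a}$:** it sees only the number of ones in each slot.

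The last two infima run over all local rules and all fusion rules, with unlimited memory. The anonymous $M$-th alarm and $M$ voting rules of [9] belong to the third class. Clearly $1\le D_{\rm c}\le D_{\rm n}\le D_{\rm a}$.

## III. Proposed Slot-Weighted Fusion Rule

An anonymous fusion center cannot weight the sensors, but it can weight the slots. Each sensor then selects the weight of its own vote by choosing the slots in which to send a one. The following lemma shows how many weights $n$ slots can offer.

**Lemma 1.** *There is a universal $n_0$ with the following property. For every $n\ge n_0$, there are weights $\boldsymbol\theta\in\mathbb R^n$ and an encoder $\phi_n:[-1,1]\to\{0,1\}^n$ such that $q_n(w)=\boldsymbol\theta\cdot\phi_n(w)$ lies between $0$ and $w$, and*

$$|w-q_n(w)|\le\max\{n^{-5}|w|,\;n^{-n/500}\}.\tag{2}$$

*Proof:* See Appendix. ∎

If every sensor $i$ sends $\phi_n(w_i)$ over the same $n$ slots, the $\boldsymbol\theta$-weighted sum of the counts equals $\sum_iq_n(w_i)$. Binary expansion would resolve magnitudes only down to about $2^{-n}$. The extra factor $\log n$ in the exponent of (2) is the source of the $\log\log N$ in $\Lambda$.

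The proposed rule reports recent data quickly and repeats older data with increasing precision. Its parameters are an integer $n\ge n_0$ and clipping levels $A_0,A_1,\dots>0$.

- **Blocks.** For $j\ge0$, let $b_j=2\cdot4^jn$ and $\ell_j=2^jn$. The blocks of level $j$ are the intervals $((k-1)b_j,kb_j]$, $k\ge1$. Level $j$ owns the slots $t\equiv2^j\pmod{2^{j+1}}$, so it owns $\ell_j$ slots in each of its blocks.
- **Local rule.** At the end of a block $B$ of level $j$, sensor $i$ clips $\sum_{t\in B}Z_t^i$ to $[-A_j,A_j]$, obtaining $\bar z_i$. It sends $\phi_{\ell_j}(\bar z_i/A_j)$ in the level-$j$ slots of the next level-$j$ block. When that block ends, the fusion center knows $Y_B=\sum_iA_jq_{\ell_j}(\bar z_i/A_j)$, and we call $B$ *available*.
- **Fusion rule.** For $u\in\{0,b_0,2b_0,\dots\}$, consider all $Y_B$ such that $B\subset(u,\infty)$ is available at time $t$. Let $W_{u,t}$ be the LLR of this collection, for $P_0$ against $P_\infty$. The fusion center stops at

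$$\rho^\ast=\inf\{t:W_{u,t}\ge\log(2\gamma)\text{ for some }u<t\}.\tag{3}$$

The scheme is deterministic, and sensors of the same type use the same local rule.

## IV. Analysis of Anonymous Fusion Rules

We first bound the anonymous delay up to a constant factor, for arbitrary distributions. We then bound the additive excess delay from both sides. Finally, the price of anonymity is read off from these bounds.

### A. First Order Analysis

**Theorem 1.** *For every network and every $\gamma$,*

$$D_{\rm a}\le C\left(D_{\rm c}+\sqrt{\Lambda D_{\rm c}}\right).$$

*Proof:* See Appendix. ∎

Thus anonymity and the bandwidth constraint together cost at most a universal factor once $D_{\rm c}\ge\Lambda$.

### B. Second Order Analysis

When the variance is finite, the rule (3) removes this factor.

**Theorem 2.** *If $V<\infty$, the parameters of $\rho^\ast$ can be chosen so that, for every $\gamma$, $\mathrm{ARL}(\rho^\ast)\ge\gamma$ and*

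$$\mathrm{EDD}(\rho^\ast)\le T+C\left(\Lambda+\frac V{\mathcal I^2}+\frac1{\mathcal I}\right).\tag{4}$$

*Moreover, $\Lambda$ may be replaced by $\Lambda(\mathcal I_L/\mathcal I_1)$ if every sensor $i$, of type $l$ say, satisfies*

$$E_0[(Z_1^i)^4]+E_\infty[(Z_1^i)^4]\le50\,\mathcal I_l^2.\tag{5}$$

*Proof:* See Appendix. ∎

Condition (5) holds for Gaussian mean shifts with $\mathcal I_l\le1$. Our main result is the matching converse.

**Theorem 3.** *Let $2\le L\le\Lambda/8$ and $1\le\mathcal I\le\sqrt N$. There is a regular network of $N$ sensors with binary observations, $L$ types and total KLD $\mathcal I$ such that, for every $\gamma\ge L^2$,*

$$D_{\rm n}=D_{\rm c}\le T+3,\qquad D_{\rm a}\ge T+c\min\{L,\sqrt{LT}\}-C.$$

*This network satisfies (5) and $\mathcal I_L/\mathcal I_1\le L^{2L}$.*

*Proof:* See Appendix. ∎

### C. Discussions

Let $\mathcal R(N,T)$ be the set of regular networks with $N$ sensors, each taken with $\gamma=e^{T\mathcal I}$.

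**Corollary 4.** *For all sufficiently large $N$, uniformly in $T\ge1$,*

$$\sup_{\mathcal R(N,T)}(D_{\rm a}-D_{\rm n})=\Theta\left(\min\{\Lambda,\sqrt{\Lambda T}\}\right).\tag{6}$$

*Over all networks with $N$ sensors and all $\gamma$,*

$$\sup\frac{D_{\rm a}}{D_{\rm n}}=\Theta\left(\sqrt{\frac{\log N}{\log\log N}}\right).\tag{7}$$

*For $T_N\ge1$ and $N\to\infty$, the supremum of $D_{\rm a}/D_{\rm n}$ over $\mathcal R(N,T_N)$ tends to one if and only if $T_N/\Lambda\to\infty$.*

*Proof:* In a regular network, $T-C\le D_{\rm c}\le T+3$, by (9) and Lemma 3(a) in the Appendix. Theorem 2 therefore gives $D_{\rm a}-D_{\rm n}\le C\Lambda$. If $T\le\Lambda$, Theorem 1 gives $D_{\rm a}\le C\sqrt{\Lambda T}$. Theorem 1 also gives $D_{\rm a}\le C\sqrt\Lambda\,D_{\rm c}$ in every network. This proves the upper bounds and the sufficiency of $T_N/\Lambda\to\infty$.

Now apply Theorem 3 with $L=\lfloor\Lambda/8\rfloor$ and $\mathcal I=\log N$, so that $\gamma\ge N\ge L^2$. For large $N$, this network has $D_{\rm n}\le4T$ and $D_{\rm a}-D_{\rm n}\ge c\min\{\Lambda,\sqrt{\Lambda T}\}$. The remaining claims follow, with $T=1$ for (7). ∎

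**Corollary 5.** *Let $\min\{N,\kappa\}$ be sufficiently large. Over all $\gamma$ and all regular networks with $N$ sensors that satisfy (5) and $\mathcal I_L/\mathcal I_1\le\kappa$,*

$$\sup(D_{\rm a}-D_{\rm n})=\Theta\big(\Lambda(\min\{N,\kappa\})\big).$$

*Proof:* The upper bound follows from both forms of Theorem 2 and $D_{\rm n}\ge T-C$. For the lower bound, use Theorem 3 with $L=\lfloor\Lambda(\min\{N,\kappa\})/8\rfloor$ and large $\gamma$. By (1), $L^{2L}\le\kappa$. ∎

Consider now the regime of [9], in which the network is fixed and $\gamma\to\infty$. By Theorem 2, the optimal anonymous delay has no term of order $\sqrt{\log\gamma}$. The terms of that order in [9] therefore come from the rules studied there and are not forced by anonymity. A constant price does remain. The network of Theorem 3 does not depend on $\gamma$, and with $L=\lfloor\Lambda/8\rfloor$ it loses order $\Lambda$ slots for all large $\gamma$.

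The proof of Theorem 3 also covers randomized schemes, by placing the random seeds in $\mathcal F_0$. We have not optimized any constant, and the lower bound becomes effective only for very large $N$. The results identify orders of growth and are not numerical estimates for small networks.

## V. Conclusions

We determined the worst-case price of anonymity in HetDQCD with 1-bit feedback, over all local and fusion rules. In regular networks it is of order $\min\{\Lambda,\sqrt{\Lambda T}\}$ slots, and over all networks it is a factor of order $\sqrt\Lambda$. Weighting the slots was shown to attain both orders. Open problems include the sharp constants, efficient evaluation of the statistic in (3), and the price when the fusion center can broadcast or some sensors are compromised.

## Appendix

We use the Donsker–Varadhan inequality $\mathrm{KL}(P\|P')\ge E_P[\varphi]-\log E_{P'}[e^\varphi]$. The expression $e^{S_t-S_u}$ always means $\prod_{u<s\le t}e^{Z_s}$, which may vanish under $P_\infty$.

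Regular networks have the following properties, where $\beta=0.998$ and $x\ge0$:

$$E_0[e^{-Z_1/2}]=E_\infty[e^{Z_1/2}]\le\beta,\tag{8}$$

$$D_{\rm c}\le T+3,\tag{9}$$

$$\sum_{t\ge0}P_0(S_t\le x)\le\frac x{\mathcal I}+C,\qquad \sup_y\sum_{t\ge0}P_0(y\le S_t\le y+x)\le\frac x{\mathcal I}+C.\tag{10}$$

For (8), Cantelli's inequality gives $P_0(Z_1>\mathcal I/2)\ge1/9$. Hence

$$2\left(1-E_0[e^{-Z_1/2}]\right)\ge E_0[(1-e^{-Z_1/2})^2]\ge(1-e^{-1/4})^2/9.$$

Next, the expected overshoot of $S_t$ over any $x\ge0$ is at most $E_0[Z_1^2]/\mathcal I$ [20]. By Wald's identity, the first time that $S_t>x$ has $P_0$-mean at most $x/\mathcal I+3$. The CUSUM test with threshold $x$ has ARL at least $e^x$ and EDD at most this mean [2], which gives (9).

By (8), the walk is at or below $x$ again $j$ steps after that time with probability at most $\beta^j$. This gives the first part of (10). The second part follows by restarting the walk at its first visit to the interval.

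### A. Proof of Lemma 1

Choose $k=2^r$ with $n/100<k\le n/50$, and put $R=\sqrt k$. Identify a word of $k$ bits with a function $F:\{\pm1\}^r\to\{\pm1\}$. For a nonempty $\alpha\subset[r]$, the Fourier coefficient

$$\hat F(\alpha)=2^{-r}\sum_vF(v)\prod_{a\in\alpha}v_a$$

is a linear form in the bits, and it vanishes on the all-zero word. At least $k/2$ sets have $|\alpha|\ge r/2$. List $k/2$ of them as $\alpha_0,\dots,\alpha_{k/2-1}$ in order of nonincreasing size, and define

$$\Phi(F)=\sum_jR^{-j}\hat F(\alpha_j).$$

Suppose $F$ depends only on the coordinates in $\alpha_j$. For $j'<j$ we have $\alpha_{j'}\not\subset\alpha_j$, so $\hat F(\alpha_{j'})=0$. The terms with $j'>j$ total at most $2R^{-j-1}$ in modulus. Also, $\hat F(\alpha_j)$ is the average of $2^{|\alpha_j|}\ge R$ signs that we may choose freely, so it can be placed within $1/R$ of any point of $[-1,1]$. Hence, for $s=R^{-j}$, every number in $[-s,s]$ is within $3s/R$ of a value of $\Phi$.

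Now take two words and the form $\Phi(F)+R^{-1/2}\Phi(F')$. By leaving one word zero, we obtain the same statement for every $s=R^{-j/2}$ with $0\le j<k$.

If $k^{-k/4}<|w|\le1$, choose such an $s$ with $sR^{-1/2}<|w|\le s$. Then $3s/R\le3k^{-1/4}|w|$. Approximating $(1-3k^{-1/4})w$ therefore gives a value between $(1-6k^{-1/4})w$ and $w$. If $|w|\le k^{-k/4}$, use the value zero.

Apply this step 25 times, each time to the current remainder and with $2k$ fresh bits. This uses $50k\le n$ bits. For large $n$ the remainders never change sign, and the last has modulus at most

$$\max\{(6k^{-1/4})^{25}|w|,\;k^{-k/4}\}.$$

Since $k>n/100$, this implies (2) for large $n$. ∎

### B. Proof of Theorem 1

Write $D=D_{\rm c}$, $m=\lceil4D\rceil\le5D$ and $h=\log(\gamma/m)$. If $h<4$, stopping at time $\lceil\gamma\rceil$ proves the claim. Assume $h\ge4$ and put

$$\mu=\frac2h,\qquad\lambda=\frac\mu{1-\mu}\le\frac4h\le1,\qquad\psi_i=-\log E_0[e^{-\mu Z_1^i}]\ge0.$$

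*Step 1: a consequence of the centralized delay.* Take a centralized rule $\rho$ with $\mathrm{ARL}(\rho)\ge\gamma$ and $\mathrm{EDD}(\rho)\le2D$. Some $\nu$ with $P_\infty(\rho>\nu)>0$ satisfies

$$P_\infty(\rho\le\nu+m\mid\rho>\nu)\le m/\gamma,$$

since otherwise $E_\infty[\rho]\le m\sum_{k\ge0}P_\infty(\rho>km)<\gamma$. By Markov's inequality, $P_\nu(\rho>\nu+m\mid\rho>\nu)\le1/2$. Hölder's inequality, applied on $\{\rho\le\nu+m\}$ and on its complement, gives

$$E_\nu[e^{-\mu(S_{\nu+m}-S_\nu)}\mid\rho>\nu]\le(m/\gamma)^\mu+2^{-(1-\mu)}\le e^{-2}+2^{-1/2}<e^{-1/6}.$$

The left side equals $\exp(-m\sum_i\psi_i)$. Hence $\sum_i\psi_i\ge1/(6m)$.

*Step 2: reduction to a block test.* Let $n=\lceil C_1(D+\sqrt{\Lambda D})\rceil$, with $C_1$ a large universal constant. It suffices to find an anonymous test that uses $n$ samples per sensor and $n$ slots, and alarms with probability at most $e^{-h}$ under $P_\infty$ and at least $1-1/e$ under $P_0$. Indeed, apply it to consecutive blocks of length $n$, sending each block's messages during the next block. Then $\mathrm{ARL}\ge ne^h\ge\gamma$ and $\mathrm{EDD}\le2n+n/(1-1/e)\le4n$.

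If $n\psi_i\ge3$ for some $i$, let that sensor alone report whether its block LLR is at least $h$. The false alarm probability is at most $e^{-h}$, and the miss probability is at most $e^{\mu h-n\psi_i}\le1/e$. We may thus assume that $n\psi_i<3$ for all $i$, which implies $1-e^{-n\psi_i}\ge n\psi_i/4$.

*Step 3: the test.* Let $f,g$ be the densities of the block of sensor $i$, and let $z=\log(g/f)$. At each sample point define

$$G_i(y)=g\,(1-e^{-\lambda y})-\lambda f\,(e^y-1).$$

Given bounded local statistics $y_i$, alarm if $\sum_i(y_i-\log E_\infty[e^{y_i}])\ge h$. The false alarm probability is at most $e^{-h}$. By Chernoff's bound and $\log x\le x-1$, the miss probability is at most $\exp(4-\sum_i\int G_i(y_i))$. We therefore need statistics whose sum can be computed from $n$ counts and which satisfy

$$\sum_i\int G_i(y_i)\ge5.\tag{11}$$

The function $G_i$ is concave, vanishes at zero, and is maximized at $y^\ast=(1-\mu)z$. By Steps 1 and 2,

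$$\sum_i\int G_i(y^\ast)=(1+\lambda)\sum_i(1-e^{-n\psi_i})\ge\frac n{24m}.$$

Let $w$ be $\lambda y^\ast$ clipped to $[-1,1]$. We claim that $G_i(w/\lambda)\ge G_i(y^\ast)/4$. There are two cases to check.

- If $y^\ast\ge1/\lambda$, then $G_i'(1/\lambda)\ge0$ gives $fe^{1/\lambda}\le g/e$. So $G_i(1/\lambda)\ge(1-2/e)g$, while $G_i(y^\ast)\le g$.
- If $y^\ast\le-1/\lambda$, then $G_i'(-1/\lambda)\le0$ gives $ge\le fe^{-1/\lambda}\le\lambda f/e$. So $G_i(-1/\lambda)\ge(1-2/e)\lambda f$, while $G_i(y^\ast)\le\lambda f$.

By concavity, $G_i(w/\lambda)\le(g-f)w$. The sample points with $|w|\le1/N$ thus contribute at most $2$ to $\sum_i\int G_i(w/\lambda)$.

Put $H=n^{n/500}/2$. The other values of $|w|$ are covered by the bands $(H^{-k-1},H^{-k}]$, $0\le k<K$, where $K=1+\lfloor\log N/\log H\rfloor$. Since $n\ge\sqrt\Lambda$, (1) gives $K\le1+C\Lambda/n$.

Fix the band $k$ with the largest contribution, summed over all sensors. Set $y_i=\lambda^{-1}H^{-k}q_n(H^kw)$ if $|w|$ lies in that band, and $y_i=0$ otherwise. By Lemma 1, the counts determine $\sum_iy_i$, and on the band $y_i$ lies between $w/(2\lambda)$ and $w/\lambda$. Concavity gives

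$$\sum_i\int G_i(y_i)\ge\frac{n/(96m)-2}{2(1+C\Lambda/n)}.$$

Since $n/m\ge C_1/5$ and $n^2/(m\Lambda)\ge C_1^2/5$, (11) holds for large $C_1$. ∎

### C. Proof of Theorem 2

Let $n=\lceil C_2(\Lambda+V/\mathcal I^2+1/\mathcal I)\rceil$, with $C_2$ a large universal constant. Put $h=\log(2\gamma)$ and $m=b_0\mathcal I$.

*Step 1: false alarms.* For fixed $u$, the collection that defines $W_{u,t}$ grows with $t$. Hence $e^{W_{u,t}}$ is a nonnegative $P_\infty$-martingale with mean one, and it reaches $2\gamma$ with probability at most $1/(2\gamma)$. A union bound over $u$ gives $P_\infty(\rho^\ast\le k)\le k/(2\gamma)$. Therefore

$$E_\infty[\rho^\ast]\ge\sum_{k\ge0}\left(1-\frac k{2\gamma}\right)^+\ge\gamma.$$

*Step 2: information lost in a block.* For a block $B$ of level $j$, let $S_B=\sum_{t\in B}Z_t$. Let $W_B$ be the LLR of $(Y_{B'})_{B'\subseteq B}$, and put $\Delta_B=S_B-W_B$. We show that, for suitable $A_j$,

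$$E_0[\Delta_B]\le Cb_j\mathcal I\ell_j^{-5}\le C8^{-j}m.\tag{12}$$

Drop the index $j$. Let $f,g$ be the block densities of sensor $i$, let $z_i=\log(g/f)$, and let $y_i=Aq_\ell(\bar z_i/A)$. The function $G_i(y)=gy-f(e^y-1)$ is concave, vanishes at zero, and is maximized at $z_i$. Moreover $\sum_i\int G_i(z_i)=b\mathcal I$. The Donsker–Varadhan inequality with $\varphi=Y_B$, and $\log x\le x-1$, give

$$E_0[\Delta_B]\le\sum_i\int\big(G_i(z_i)-G_i(y_i)\big).$$

Take $A=Nb\mathcal I\ell^5$. Clipping loses at most $g(z_i-A)\le gz_i^2/A$ where $z_i>A$, and at most $fe^{-A}\le f/A$ where $z_i<-A$. Since $V\le b\mathcal I^2$ and $b\mathcal I\ge1$, the total clipping loss is at most

$$(bV+b^2\mathcal I^2+N)/A\le3b\mathcal I\ell^{-5}.$$

Where the first term in (2) is the larger, concavity gives $G_i(y_i)\ge(1-\ell^{-5})G_i(\bar z_i)$. The total rounding loss there is at most $b\mathcal I\ell^{-5}$.

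Elsewhere, $z_i$ is unclipped and $|z_i-y_i|\le A\ell^{-\ell/500}$. Since $|G_i'|\le f+g$ between $0$ and $z_i$, the total loss there is at most $2NA\ell^{-\ell/500}$. By (1) and $\ell\ge C_2\Lambda$, this is at most $b\mathcal I\ell^{-5}$. This proves (12).

Under (5), put $\kappa=\mathcal I_L/\mathcal I_1$, define $n$ with $\Lambda(\kappa)$ in place of $\Lambda$, and take $A^2=b^3\mathcal I_L\ell^5$. Taylor's theorem gives $G_i(z_i)-G_i(y)\le(f+g)(z_i-y)^2$ for $y$ between $0$ and $z_i$. The clipping loss is then at most

$$\sum_i\frac{E_0[z_i^4]+E_\infty[z_i^4]}{A^2}\le\frac{50b^4\mathcal I\,\mathcal I_L}{A^2}=50b\mathcal I\ell^{-5}.$$

The first rounding loss is unchanged. Since $N\mathcal I_L\le\kappa\mathcal I$ and $b\le\ell^2$, the second is at most

$$2NA^2\ell^{-\ell/250}\le2\kappa b\mathcal I\ell^{9-\ell/250}\le b\mathcal I\ell^{-5}.$$

So (12) holds again.

We also have $E_0[e^{-\Delta_B}]\le1$. The function $x-1+e^{-x}$ is nonnegative, and it is at least $\omega x/3$ when $x\ge\omega$ and $0<\omega\le1$. Hence, for such $\omega$,

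$$E_0[\Delta_B;\Delta_B>\omega]\le3E_0[\Delta_B]/\omega.\tag{13}$$

*Step 3: the delay.* Fix $\nu$, and let $u$ be the first multiple of $b_0$ with $u\ge\nu$. The process $W_{u,\cdot}$ depends only on post-change data and is independent of $\mathcal F_\nu$.

At time $t=u+(k+1)b_0$, the maximal available blocks in $(u,\infty)$ form a partition $\mathcal B_k$ of $(u,u+kb_0]$. All their sub-blocks are available. By independence,

$$W_{u,t}=\tilde S_k-\sum_{B\in\mathcal B_k}\Delta_B,\qquad\tilde S_k=\sum_{u<s\le u+kb_0}Z_s.$$

If $B\in\mathcal B_k$ has level $j$, its parent of level $j+1$ either straddles $u$ or ends in $(t-b_{j+1},t+b_{j+1})$. There are at most three such parents, so $\mathcal B_k$ has at most 12 blocks of each level. Give a block of level $j$ the weight $\omega_j=2^{-j}/24$. The weights in $\mathcal B_k$ then sum to at most one.

Consequently, if $W_{u,t}<h$, then either $\tilde S_k<h+m$, or some $B\in\mathcal B_k$, of level $j$ say, satisfies

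$$\Delta_B>\omega_jm\quad\text{and}\quad h\le\tilde S_k\le h+\Delta_B/\omega_j.\tag{14}$$

The steps of $\tilde S_k$ are LLRs with mean $m\ge1$ and variance $b_0V\le m^2$. Thus (10) applies to this walk, with $m$ in place of $\mathcal I$. In particular, $\sum_kP_\nu(\tilde S_k<h+m)\le h/m+C$.

In (14), $\tilde S_k-S_B$ is independent of $(S_B,\Delta_B)$ and has the law of $\tilde S_{k-4^j}$. The law of $(S_B,\Delta_B)$ depends only on $j$. Condition on this pair, sum over $k$, and apply the second part of (10). The probabilities of all events (14) of level $j$ then total at most

$$12E_0\left[\frac{\Delta_B}{\omega_jm}+C;\ \Delta_B>\omega_jm\right]\le\frac{C\,E_0[\Delta_B]}{\omega_j^2m}\le C2^{-j},$$

by (13) and (12). Summing over $j$, the expected number of $k\ge0$ with $W_{u,u+(k+1)b_0}<h$ is at most $h/m+C$. Therefore

$$E_\nu[(\rho^\ast-\nu)^+\mid\mathcal F_\nu]\le b_0(2+h/m+C)\le T+Cn,$$

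which is (4). ∎

### D. Proof of Theorem 3

We first define the network. Observations take values in $\{\pm1\}$, with

$$f_l(x)=\frac12,\qquad g_l(x)=\frac{1+\delta_lx}2,\qquad\delta_l=\delta L^{l-L}.$$

Let $s=\sum_{l=1}^LL^{2(L-l)}$ and $N_L=\lfloor N/s\rfloor$. Put $N_l=N_LL^{2(L-l)}$ for $l\ge2$, and give all other sensors type 1. By (1), $2s\le L^{2L}\le N^{1/4}$, so $N_L\ge N^{3/4}$. With $J=N_L\delta^2$, we have

$$J\le N_l\delta_l^2\le2J\quad\text{for all }l.\tag{15}$$

Since $\delta_l^2/2\le\mathcal I_l\le\delta_l^2$, the total KLD is at least $LJ/2$. It is continuous in $\delta$, vanishes at $\delta=0$, and is at least $\sqrt N$ at $\delta^2=L^{-3}$. We can therefore choose $\delta^2\le L^{-3}$ so that it equals the prescribed $\mathcal I$.

The post-change variance of a local LLR is $(1-\delta_l^2)\operatorname{artanh}^2\delta_l\le\delta_l^2$. Thus $V\le2\mathcal I$, and the network is regular. The bound $|Z_t^i|\le1.25\,\delta_l$ gives (5), and $\mathcal I_L/\mathcal I_1\le2L^{2L-2}\le L^{2L}$. Non-anonymous sensors can forward their observations, so $D_{\rm n}=D_{\rm c}\le T+3$ by (9).

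The lower bound combines two lemmas, which are proved in the next two subsections. The first limits what $n$ counts reveal about $n$ fresh samples per sensor.

**Lemma 2.** *In this network, let $1\le n\le L$, and let $U_i\in\{0,1\}^n$ be any function of $(X_1^i,\dots,X_n^i)$. Every event $\mathcal E$ determined by $\sum_iU_i$ satisfies*

$$P_0(\mathcal E)^2\le\exp\left(88n^2\mathcal I/L\right)P_\infty(\mathcal E).$$

The second turns such a limit into a delay.

**Lemma 3.** *In a regular network, let $\rho$ satisfy $\gamma\le E_\infty[\rho]<\infty$.*

*(a) We have $\mathrm{EDD}(\rho)\ge T-C$.*

*(b) Let $n\ge1$ and $\zeta\ge0$ satisfy $16ne^\zeta\le\gamma$. Suppose that, for all $t\ge0$ and all $\mathcal T\subset\{t+1,\dots,t+n\}$,*

$$P_t(\rho\in\mathcal T\mid\mathcal F_t)^2\le e^\zeta P_\infty(\rho\in\mathcal T\mid\mathcal F_t).\tag{16}$$

*Then $\mathrm{EDD}(\rho)\ge T+n/2-\zeta/\mathcal I-C$.*

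A finite ARL is no restriction. If the ARL is infinite, replacing $\rho$ by $\min\{\rho,k\}$ with $k$ large preserves anonymity and the ARL constraint, and does not increase the delay.

Now let $\rho$ be an anonymous rule, and put

$$n=\left\lfloor\min\{L,\sqrt{LT}\}/352\right\rfloor,\qquad\zeta=88n^2\mathcal I/L.$$

If $n=0$, the claim follows from Lemma 3(a). Otherwise, fix the history $\mathcal F_t$. The next $n$ bits of each sensor are then a function of its next $n$ observations, and $\{\rho\in\mathcal T\}$ is determined by the sum of these words. So Lemma 2 gives (16).

Moreover, $\zeta\le\frac12\log\gamma$, $16n\le L\le\sqrt\gamma$ and $\zeta/\mathcal I\le n/4$. Lemma 3(b) gives $\mathrm{EDD}(\rho)\ge T+n/4-C$, which proves the theorem. ∎

### E. Proof of Lemma 2

The idea is to hide each sensor's word behind those of a few weaker sensors, whose own evidence is negligible. A type that stays visible must add entropy to the sum, and a sum in $\mathbb Z^n$ has room for only $O(n)$ such types.

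All expectations and entropies are under $P_\infty$. For a set $\mathcal C$ of sensors, let $U_{\mathcal C}=\sum_{i\in\mathcal C}U_i$. Let $R_{\mathcal C}$ be the likelihood ratio of their observations, and put

$$\chi(\mathcal C)=\operatorname{Var}\big(E[R_{\mathcal C}\mid U_{\mathcal C}]\big).$$

By the Cauchy–Schwarz inequality, $P_0(\mathcal E)^2\le(1+\chi([N]))P_\infty(\mathcal E)$. For any partition of the sensors, $U_{[N]}$ is a function of the sums over the parts. Jensen's inequality and independence give

$$1+\chi([N])\le\prod_{\mathcal C}(1+\chi(\mathcal C))\le\exp\Big(\sum_{\mathcal C}\chi(\mathcal C)\Big).\tag{17}$$

*Step 1: choosing cluster sizes.* For $0\le m\le L$, an *$(l,m)$-cluster* consists of $m$ sensors of type $l$, called its *heads*, and $L$ sensors of each type below $l$. Let $H_l(m)$ be the average of the entropy $H(U_{\mathcal C})$ over all $(l,m)$-clusters.

Adding an independent summand cannot lower entropy, so $H_l$ is nondecreasing. We have $H_1(0)=0$ and $H_l(L)=H_{l+1}(0)$. A cluster has at most $L^2$ sensors, so

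$$H_L(L)\le n\log(L^2+1)\le2n\log(L+1).$$

Define

$$d_l=\min_{1\le m\le L}m\big(H_l(m)-H_l(m-1)\big),$$

and let $m_l$ attain the minimum. Then

$$H_l(L)-H_l(0)\ge d_l\sum_{m=1}^L\frac1m\ge d_l\log(L+1).$$

The left sides telescope over $l$, and we obtain

$$\sum_{l=1}^Ld_l\le2n.\tag{18}$$

*Step 2: one cluster.* Let $\mathcal C$ be an $(l,m_l)$-cluster, and put

$$x=m_ln\delta_l^2\le\frac1L,\qquad y=nL\sum_{l'<l}\delta_{l'}^2\le\frac{2x}L.$$

With $\xi_i=\sum_{t\le n}X_t^i$, expand the product $R_{\mathcal C}$ as

$$R_{\mathcal C}=1+\delta_l\sum_{i\text{ head}}\xi_i+R'.$$

Distinct monomials in the signs are orthonormal, and $x+y\le2x\le1$. Hence

$$E[R'^2]\le e^{x+y}-1-x\le y+(x+y)^2\le6x/L.$$

Next, $E[e^{a\xi_i}]\le e^{na^2/2}$ for all real $a$. Apply the Donsker–Varadhan inequality to the conditional law of $(X_1^i,\dots,X_n^i)$ given $U_{\mathcal C}$, with $\varphi=a\xi_i$, and optimize over $a$. After averaging, $E[E[\xi_i\mid U_{\mathcal C}]^2]$ is at most $2n$ times the mutual information between these observations and $U_{\mathcal C}$. By independence of the sensors, this reads

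$$E\big[E[\xi_i\mid U_{\mathcal C}]^2\big]\le2n\big(H(U_{\mathcal C})-H(U_{\mathcal C\setminus\{i\}})\big).$$

Using $(a+b)^2\le2a^2+2b^2$ and the Cauchy–Schwarz inequality over the heads, we get

$$\chi(\mathcal C)\le4x\sum_{i\text{ head}}\big(H(U_{\mathcal C})-H(U_{\mathcal C\setminus\{i\}})\big)+\frac{12x}L.$$

Deleting a random head from a uniformly random $(l,m_l)$-cluster gives a uniformly random $(l,m_l-1)$-cluster. The average of $\chi$ over all $(l,m_l)$-clusters is therefore at most

$$m_ln\delta_l^2\,(4d_l+12/L).\tag{19}$$

*Step 3: the partition.* Process the types from $L$ down to $1$. When type $l$ is reached, at most $\sum_{l'>l}N_{l'}\le N_l/L$ clusters have been started. Give $L$ sensors of type $l$ to each of them. Divide the other sensors of type $l$ into sets of $m_l$, each forming the heads of a new cluster. Fewer than $L$ sensors remain, and we leave them as singletons.

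A singleton of type $l$ has $\chi\le(1+\delta_l^2)^n-1\le2n\delta_l^2$. All singletons together thus contribute at most $4Ln\delta^2\le4nJ$.

Now permute the sensors uniformly at random within each type. Each cluster becomes uniformly distributed among the clusters of its kind. By (15), (18) and (19), the expected value of $\sum_{\mathcal C}\chi(\mathcal C)$ is at most

$$\sum_lN_ln\delta_l^2(4d_l+12/L)+4nJ\le2nJ(8n+12)+4nJ\le44n^2J.$$

Some partition does at least as well as this average. Since $J\le2\mathcal I/L$, (17) completes the proof. ∎

### F. Proof of Lemma 3

Assume that $\mathrm{EDD}(\rho)$ is finite, and let $\Gamma=E_\infty[\rho]$. We make the change time random by setting

$$Q(\nu=u,\mathcal E)=P_u(\mathcal E,\rho>u)/\Gamma,\qquad u\ge0.$$

This is a probability measure, because $P_u(\rho>u)=P_\infty(\rho>u)$. It satisfies $E_Q[\rho-\nu]\le\mathrm{EDD}(\rho)$. Given $\nu$ and $\mathcal F_\nu$, the later observations follow the post-change law.

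Put $r_t=\sum_{u=0}^te^{S_t-S_u}$. For $\mathcal E\in\mathcal F_t$, a change of measure gives

$$Q(\nu\le t<\rho,\mathcal E)=\frac{E_\infty[r_t;\rho>t,\mathcal E]}\Gamma,\qquad Q(\rho=t,\mathcal E)\le\frac{E_\infty[r_t;\rho=t,\mathcal E]}\Gamma.\tag{20}$$

In particular, $Q(r_\rho\le x)\le x/\Gamma$.

Fix $0<a\le\gamma$, and let $\tau=\inf\{t\ge\nu:r_t>a\}$ and $\sigma=\min\{\rho,\tau\}$. Since $r_\sigma\ge\min\{a,r_\rho\}$,

$$E_Q[\log r_\sigma]\ge\log a-\int_0^\infty Q(r_\rho\le ae^{-x})\,dx\ge\log a-1.$$

On the other hand, $r_\sigma\le e^{S_\sigma-S_\nu}M$, where $M=r_\nu+\sum_{u>\nu}e^{-(S_u-S_\nu)}$. Subadditivity of the square root and (8) give

$$E_\infty[\sqrt{r_t};\rho>t]\le\sum_{u\le t}\beta^{t-u}P_\infty(\rho>u).$$

Summing over $t$ shows that $E_Q[\sqrt{r_\nu}]\le1/(1-\beta)$. Using (8) again, $E_Q[\sqrt M]\le2/(1-\beta)$, and so $E_Q[\log M]\le C$. Wald's identity now yields

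$$\mathcal I\,E_Q[\sigma-\nu]\ge\log a-C.\tag{21}$$

Taking $a=\gamma$ proves (a), since $\mathcal I\ge1$.

For (b), take $a=(1-\beta)\gamma e^{-\zeta}/48$. We show that $Q(\rho<\tau+n)\le1/2$. First, (16) and the Cauchy–Schwarz inequality give

$$Q(\rho<\nu+n)\le\frac1\Gamma\Big(\sum_uP_\infty(\rho>u)\Big)^{1/2}\Big(e^\zeta\sum_uP_\infty(u<\rho<u+n)\Big)^{1/2}\le\Big(\frac{ne^\zeta}\Gamma\Big)^{1/2}\le\frac14.$$

Second, if $\nu+n\le\rho<\tau+n$, then $t=\rho-n$ satisfies $t\ge\nu$ and $r_t\le a$. Let $p_t=P_t(\rho=t+n\mid\mathcal F_t)$. By (16), $\sum_tE_\infty[p_t^2]\le e^\zeta$. Hence (20) and the Cauchy–Schwarz inequality give

$$\begin{aligned}Q(\nu+n\le\rho<\tau+n)&\le\frac1\Gamma\sum_tE_\infty[r_tp_t;r_t\le a,\rho>t]\\&\le\frac{e^{\zeta/2}}\Gamma\Big(\sum_tE_\infty[r_t^2;r_t\le a,\rho>t]\Big)^{1/2}\\&\le\Big(\frac{e^\zeta}\Gamma E_Q\Big[\sum_{t\ge\nu}r_t\mathbf 1\{r_t\le a\}\Big]\Big)^{1/2}.\end{aligned}\tag{22}$$

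Suppose that $r_t\in(v/2,v]$ at some time $t\ge\nu$. Since $r_{t+j}\ge r_te^{S_{t+j}-S_t}$, another visit to this interval $j$ steps later requires $e^{S_{t+j}-S_t}\le2$. By (8), this has probability at most $\sqrt2\beta^j$. The expected number of visits is thus at most $\sqrt2/(1-\beta)$. Summing over $v=a,a/2,a/4,\dots$ bounds the last expectation in (22) by $3a/(1-\beta)$. By the choice of $a$, (22) is at most $1/4$.

It follows that $Q(\rho\ge\tau+n)\ge1/2$, and hence $E_Q[\rho-\sigma]\ge n/2$. Together with (21), this gives

$$\mathrm{EDD}(\rho)\ge E_Q[\rho-\nu]\ge\frac{\log\gamma-\zeta-C}{\mathcal I}+\frac n2,$$

which proves (b). ∎
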